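\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem*{theorem*}{Theorem}
\newcommand{\SO}{\mathrm{SO}}

\title{One Half-Turn: Identifiability of Contrastive Sound Localization with a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A listener who turns in front of a stationary source hears it from changing directions, and these directions must agree once the turn is undone. The theorem behind contrastive sound localization (C-SL) says that this requirement determines the map from sounds to directions up to one global sign. Its original proof reconstructs an orthogonal matrix and then appeals to the centralizer of the rotation group. We prove it in a few lines with one substitution into the hypothesis: rotate every true direction to the north pole, and insert a half-turn on one side of the equation. The proof is self-contained and does not need the bijectivity assumed in the original statement.
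\end{abstract}

\section{Introduction}

Head movements help people tell where a sound comes from~\cite{wallach}. Mirbagheri and Doosti~\cite{csl} built C-SL on this observation. They train a rotating microphone array without labels, asking only that its predictions be consistent with the rotations reported by an inertial sensor. Later methods obtain related supervision from camera motion~\cite{chen,min}.

The theorem in the appendix of~\cite{csl} states that two bijective direction maps obey the same consistency relations exactly when they are equal or opposite. Its proof expresses inner products through an extremal problem over rotation angles and deduces that the two maps give equal inner products. It then builds a matrix relating the maps, shows that this matrix is orthogonal, and shows that it commutes with every rotation. Two facts are used without proof: (i) the extremal formula, and (ii) that an orthogonal matrix commuting with $\SO(3)$ is $\pm I$.

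A second route comes from equivariance, whose connection with identifiability is developed in~\cite{ahuja}. Classically, an equivariant map on a homogeneous space is determined by its value at one point, and that value is fixed by the stabilizer of the point; see, for example,~\cite{laitinen}. Villar et al.~\cite[Lemma~3 and the remark after it]{villar} confine an equivariant vector function to the span of its inputs by negating the orthogonal complement. For one input in $\mathbb{R}^3$, this operation is a half-turn. We have not seen this reasoning written out for C-SL, but it is the closest earlier argument, and we take the half-turn from it. Moving an input to a standard position is also an established device, used in moving frames and canonicalization~\cite{fels,dym}.

\textbf{Contributions} We combine these two familiar devices so that the whole theorem follows from one identity. No matrix relating the two maps is constructed, and no separate step is needed to make the sign uniform. None of the results cited above is used in the proof. The next section describes the setting and the idea, and Section~\ref{sec:eval} compares the arguments. The theorem and its complete proof are in the Appendix.

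\section{Identifiability with a Half-Turn}

\subsection{Data Model}

Let $A$ be a non-empty set of measurements and $\mathbb{S}^2$ the unit sphere in $\mathbb{R}^3$. We think of $g\colon A\to\mathbb{S}^2$ as the true source direction in the sensor frame, and of $f\colon A\to\mathbb{S}^2$ as its estimate. An array orientation $R\in\SO(3)$ turns these into the world-frame directions $Rg(x)$ and $Rf(x)$.

\textbf{Rotation Consistency:} The constraint of~\cite{csl} is that, for all $x,y\in A$ and all $R,R'\in\SO(3)$,
\begin{equation}
Rf(x)=R'f(y)\iff Rg(x)=R'g(y). \tag{$C$}
\end{equation}
Read from right to left, it says that two observations of the same source receive the same world-frame estimate.

\subsection{Pole Alignment}

Constraint $C$ determines $f$ up to sign, for the following reason. Any measurement could have come from a source at the north pole, given a suitable orientation of the array. All these observations share a source, so they share one world-frame estimate $w$. Now give the array an extra half-turn about the polar axis. The source stays in place, so $w$ must stay in place too, and therefore $w$ is a pole. The north pole gives $f=g$ and the south pole gives $f=-g$. Identity~\eqref{eq:key} in the Appendix expresses all of this at once.

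\section{Evaluation}\label{sec:eval}

\subsection{Comparison of Proofs}

We compare with two baselines in Table~\ref{tab:proofs}. The first is the proof in~\cite{csl}. The second is the classical stabilizer argument, in the shortest form we can give it for this problem. That argument fixes $a\in A$ and applies $C$ to a half-turn about $g(a)$, obtaining $f(a)=\pm g(a)$. It then applies $C$ again, to rotations carrying $g(a)$ to each $g(x)$, to spread that sign over $A$.

\begin{table}[ht]
\centering
\caption{What each proof establishes on the way to $f=\pm g$, and the number of places where it invokes $C$.}
\label{tab:proofs}
\smallskip
\begin{tabular}{@{}lp{6.3cm}cc@{}}
\toprule
Proof & Intermediate claims & Uses of $C$ & Bijectivity \\
\midrule
Original~\cite{csl} & Angle formula; equal inner products; $g=Pf$; $P$ is orthogonal; $P$ commutes with $\SO(3)$; $P=\pm I$ & 2 & used \\
\midrule
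Stabilizer & $f(a)=\pm g(a)$ at a base point; the sign at $a$ is the sign everywhere & 2 & not used \\
\midrule
This paper & The aligned estimate is a constant $w$ fixed by $\operatorname{diag}(-1,-1,1)$ & 1 & not used \\
\bottomrule
\end{tabular}
\end{table}

All six intermediate claims of the original proof disappear. The saving over the stabilizer argument is smaller, because the underlying geometry is the same. Its two stages become one substitution, and the only fixed vectors to be found are those of one diagonal matrix.

\subsection{Necessity of the Ingredients}

The proof uses two facts about rotations: every direction can be moved to the pole, and some rotation fixes only the polar axis. Neither suffices alone. In both examples below, $g$ is the identity and $f$ is a bijection commuting with all permitted rotations, so $C$ holds although $f\ne\pm g$.

If only rotations about the polar axis are permitted, the half-turn is available but alignment is not, and we may take $f$ to be that half-turn. If $\SO(3)$ on $\mathbb{S}^2$ is replaced by $\SO(2)$ on the circle, alignment is available but no nontrivial rotation fixes a direction, and we may take $f$ to be a quarter-turn.

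\section{Conclusion}

We derived the identifiability theorem of C-SL from one substitution into its consistency constraint. The proof applies to arbitrary maps into the sphere and uses only the right-to-left implication in $C$. In particular, it covers the natural situation in which many different sounds arrive from the same direction.

\section*{Appendix}

The theorem of~\cite{csl} is the case of the following in which $f$ and $g$ are bijective.

\begin{theorem*}
Let $A$ be a non-empty set and let $f,g\colon A\to\mathbb{S}^2$ be any maps. The constraint
\[
C\colon\qquad Rf(x)=R'f(y)\iff Rg(x)=R'g(y)\qquad\text{for all }x,y\in A,\ R,R'\in\SO(3)
\]
is satisfied exactly when $f=g$ or $f=-g$.
\end{theorem*}

\begin{proof}
If $f=\pm g$, the two equations in $C$ differ at most by an overall sign, so $C$ holds.

Conversely, assume $C$. Let $e=(0,0,1)^T$ and $D=\operatorname{diag}(-1,-1,1)\in\SO(3)$. For each $x\in A$ pick $R_x\in\SO(3)$ with $R_xg(x)=e$, by taking as its rows a right-handed orthonormal basis ending in $g(x)$. Since $R_xg(x)=e=DR_yg(y)$, constraint $C$ gives
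\begin{equation}\label{eq:key}
R_xf(x)=DR_yf(y)\qquad\text{for all }x,y\in A.
\end{equation}
The right side does not involve $x$, so $R_xf(x)$ is the same unit vector $w$ for every $x$, and~\eqref{eq:key} reads $w=Dw$. Hence $w=\varepsilon e$ with $\varepsilon\in\{1,-1\}$, and $f(x)=R_x^{-1}w=\varepsilon g(x)$ for all $x\in A$.
\end{proof}

\end{document}
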